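# A RANDOMIZED STRONGLY POLYNOMIAL METHOD FOR MINIMUM-COST FLOW IN $n^{3.5+o(1)}$ OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrier methods solve the minimum-cost flow problem in almost linear time when the data are small integers. For arbitrary real data, the best bound has been Orlin's $O(m\log n\,(m+n\log n))$, from 1988, which exceeds $n^4$ on dense networks with $n$ nodes and $m$ arcs. We give a randomized method that finds an exact solution in $n^{3.5+o(1)}$ expected arithmetic operations, for all real costs, capacities and demands and all $m\le n^2$. This is a polynomial improvement whenever $m\ge n^{7/4+\epsilon}$. The method solves a sequence of subproblems with shifted bounds, and uses weights to decide which constraints appear in them. It calls two known algorithms, one for integer flows and one for shortest paths with real lengths. No nondegeneracy is assumed.

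## 1. Introduction

The *minimum-cost flow problem* is the linear program

$$\underset{x}{\text{minimize}}\ \ c^Tx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u, \tag{MCF}$$

where $A$ is the incidence matrix of a directed graph with $n$ nodes and $m$ arcs.

Tardos [Tar85] gave the first method for MCF whose number of arithmetic operations is bounded by a polynomial in $n$ and $m$ alone. Fujishige [Fuj86] gave a dual version, which rounds the capacities rather than the costs. Galil and Tardos [GaT88] obtained the bound $O(n^2\log n\,(m+n\log n))$, and Orlin [Orl93] obtained $O(m\log n\,(m+n\log n))$. To our knowledge, Orlin's bound has not since been improved by a polynomial factor. On dense networks it is more than $n$ times the classical $O(n^3)$ bound for maximum flow.

For small integer data the situation is quite different, since interior-point methods take almost linear time [CKL+22, BCK+23]. Their iteration bounds, however, grow with the range of magnitudes that must be resolved. Dadush, Natura and Végh [DNV20] showed how to solve linear programs with real data by a sequence of low-accuracy solves. Dadush, Orlin, Sidford and Végh [DOSV25] used integer flow algorithms to accelerate strongly polynomial maximum flow. Neither approach improves Orlin's bound for MCF.

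Our starting point is the plan of Gill, Murray, Saunders and Wright [GMSW87] for keeping barrier subproblems well behaved. They give every constraint a shift and a weight, allow the subproblem solutions to violate the true constraints, and let the violations determine the next weights. They prove convergence, and bound the condition of the subproblems under nondegeneracy, but they do not bound the total work. We ask how little work suffices for a network program if a barrier method may be applied only to subproblems whose data have polynomial range. Our shifts and weights differ from theirs: the shifts move the bounds onto a grid, and the weights are sampling probabilities. None of their theorems is needed below.

Let $S=S(n,m)\ge m$ be the cost of one shortest-path computation with real, possibly negative, arc lengths (see Section 1.1).

**Theorem 1.1.** *(Complexity of MCF.) Let $n\le m\le n^2$, and let $b$, $c$ and $u>0$ be real vectors. There is a randomized algorithm that either finds an optimal flow and an optimal dual solution of MCF or correctly reports infeasibility. Its expected number of arithmetic operations and comparisons is*

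$$n^{5/2+o(1)}m^{1/2}+O(nS\log^3 n).$$

Li, Li, Rao and Zhang [LLRZ25] prove $S=O(n^{5/2}\log^{4.5}n)$, and the bound then becomes $n^{3.5+o(1)}$. The earlier algorithms of Fineman [Fin24] and of Huang, Jin and Quanrud [HJQ25] already give exponents below four, namely $35/9$ and $19/5$. We obtain no improvement for sparse networks.

Three observations lead to the theorem.

- The capacities may occupy about $m$ different scales. The arcs of much larger capacity, which form the bulk of the network, are needed at only $O(n\log n)$ of them. The other scales can be processed without these arcs and checked afterwards in groups.
- At one capacity scale, the costs may also occupy about $m$ scales. A randomly chosen spanning tree lets us skip all but $O(n\log n)$ of them, in expectation.
- If only $h$ large arcs are needed at some scale, samples of $O(hn)$ arcs suffice. If $h$ is large we use all the arcs, but the network then soon loses $h$ nodes.

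Section 2 describes how an approximate solution is tested and used to simplify the problem. Section 3 defines the shifted subproblems and gives their properties, and Section 4 shows how to solve them. The weights are defined in Section 5. Section 6 assembles the method and proves Theorem 1.1.

### 1.1. Notation and background

The symbols $n\ge2$ and $m$ always refer to the input. Networks derived from it may have fewer nodes, parallel arcs, and *uncapacitated* arcs, for which $u_e=\infty$. Loops can be optimized separately and are always deleted.

The component $(Ax)_v$ is the inflow minus the outflow at $v$. A *pseudoflow* satisfies $0\le x\le u$, and a *flow* also satisfies $Ax=b$. In a *basic* flow, the arcs strictly between their bounds form a forest. A *potential* is a vector $\pi$ indexed by the nodes, and its *reduced costs* are $z=c-A^T\pi$.

For $\gamma\ge0$, a pseudoflow $x$ is *$\gamma$-complementary* to $\pi$ if

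$$z_e>\gamma\ \Rightarrow\ x_e=0,\qquad z_e<-\gamma\ \Rightarrow\ x_e=u_e .$$

When $\gamma=0$ we say *complementary*. A flow and a potential are both optimal exactly when they are complementary. If $x$ is complementary to $\pi$, $Ay=0$, and $x+y$ is a pseudoflow, then

$$c^Ty=z^Ty\ge0. \tag{1.1}$$

Every difference $d=x^*-x$ is a positive combination of signed paths and cycles that agree in sign with $d$. The paths have total weight $\frac12\|Ad\|_1$. If $y$ is a combination of these cycles with the same or smaller weights, then $x+y$ and $x^*-y$ lie componentwise between $x$ and $x^*$.

We count additions, subtractions, multiplications, divisions, comparisons and random bits. The integer part of a number of magnitude $n^{O(1)}$ is found by bisection. Three known results are used.

**(F1)** *Integer flows.* Suppose a network has $k\le n^{O(1)}$ arcs and integer data of magnitude $n^{O(1)}$. Then feasibility can be decided, and an optimal flow and potential found, in $k\,n^{o(1)}$ expected operations. The flow comes from [CKL+22, BCK+23]. The potential comes from applying [BNW22] to the residual network.

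**(F2)** *Real shortest paths.* Suppose a graph has $O(n)$ nodes, $O(m)$ arcs, real lengths and no negative cycle. Then the distances from a source can be computed within $S$ operations with probability at least $\frac12$. Up to logarithmic factors, one may take $S=mn^{8/9}$ [Fin24], $S=mn^{4/5}$ [HJQ25] or $S=n^{5/2}$ [LLRZ25].

**(F3)** *Real feasible flows.* A flow can be found, or shown not to exist, in $O(n^3)$ operations [GoT88].

By (F3), we assume from now on that MCF is feasible.

## 2. Reductions of the Primal Problem

### 2.1. The role of slack bounds

As in [Fuj86, GaT88, Orl93], progress consists of discarding bounds that are known to be slack. Let $R$ be a network that has an optimal flow. A *reduction* of $R$ is a network obtained from it by a sequence of the following operations.

1. Replace $c$ by $c-A^T\pi$ for some $\pi$.
2. Delete a set of bounds that are all strictly satisfied by one optimal flow.
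3. Reverse an arc that has only its upper bound left, by taking $u_e-x_e$ as its variable and adjusting $b$.
4. Contract an arc that has zero cost and no bounds, and delete any loops.

At the end of the sequence, every arc is required to have lower bound zero.

**Lemma 2.1.** *Let $R'$ be a reduction of $R$. Every optimal flow of $R$ induces an optimal flow of $R'$. Every optimal potential of $R'$ gives an optimal potential of $R$ when operations 1 and 4 are undone.*

**Proof.** Operations 1, 3 and 4 are changes or eliminations of variables. In operation 2, let $x^*$ be the optimal flow in question. The potentials complementary to $x^*$ are the same before and after the deletion. Hence the optimal potentials and the optimal value are unchanged. ∎

A network is *normal* if its uncapacitated arcs have nonnegative costs and contain no directed cycle of cost zero. The *size* of a network is

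$$\Delta(R)=\|b\|_1+\sum_{u_e<\infty}u_e .$$

The input is normal, because it has no uncapacitated arcs. In a normal network of size zero, the zero flow and the zero potential are optimal. Our aim is to reach such a network.

**Lemma 2.2.** *(Large flows lead to contractions.) Let $x^*$ be a basic optimal flow of $R$, let $\eta>0$, and let $H$ be the set of uncapacitated arcs with $x^*_e>\eta$. If $R'$ is a normal reduction of $R$ with $\Delta(R')\le\eta$, then $R'$ has at least $|H|$ fewer nodes than $R$.*

**Proof.** By Lemma 2.1, $x^*$ induces an optimal flow of $R'$. Decompose that flow into directed paths and cycles. A cycle consisting of uncapacitated arcs has positive cost, so it cannot occur. Every cycle therefore uses a capacitated arc, and the paths and cycles have total weight at most $\Delta(R')\le\eta$.

An uncapacitated arc of $R$ that survives in $R'$ keeps its variable. It follows that no arc of $H$ survives, so the two ends of each have been identified. Since $H$ is a forest, at least $|H|$ nodes have been lost. ∎

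### 2.2. Testing an approximate solution

For a pseudoflow $x$ and $\delta>0$, let $G(x,\delta)$ be the graph that contains arc $e$, with length $c_e$, when $u_e-x_e>\delta$, and contains the reverse of $e$, with length $-c_e$, when $x_e>\delta$.

We call $x$ *balanced* if $\|Ax-b\|_1\le2m\delta$. We say that $x$ *passes the test* if it is balanced and $G(x,\delta)$ has no negative cycle.

**Lemma 2.3.** *Let $R$ have an optimal flow, and let $\delta>0$.*

*(a) If $\|x-x^*\|_\infty\le\delta$ for some optimal flow $x^*$, then $x$ passes the test.*

*(b) If $x$ passes the test, then $\|x-x^*\|_\infty\le3m\delta$ for some optimal flow $x^*$.*

**Proof.** In (a), $x$ is balanced, and $G(x,\delta)$ is contained in the residual graph of $x^*$, which has no negative cycle.

In (b), choose $\pi$ so that all reduced lengths in $G(x,\delta)$ are nonnegative. Moving each component of $x$ by at most $\delta$ gives a pseudoflow $x'$ complementary to $\pi$, and $\|Ax'-b\|_1\le4m\delta$.

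Take any optimal flow $\hat x$, and let $y$ be the sum of the cycles in a decomposition of $\hat x-x'$. By (1.1), $c^Ty\ge0$, so the flow $x^*=\hat x-y$ is optimal. It differs from $x'$ by paths of total weight at most $2m\delta$. Hence $\|x-x^*\|_\infty\le(2m+1)\delta$. ∎

To carry out the test, we apply (F2) from an added source, stop after $S$ operations, and check whether the output makes all reduced lengths nonnegative. This is repeated up to $O(\log n)$ times. A reported pass is always correct and comes with such a potential. A pseudoflow that should pass is rejected with probability at most $n^{-3}$. Until the end of Section 6 we treat the test as exact, with cost $O(S\log n)$.

For a network of size $\Delta>0$ we use the tolerances

$$\eta=\frac{\Delta}{60m^3},\qquad\delta=2m\eta,\qquad\theta=3m\delta. \tag{2.1}$$

The *step from $x$* deletes every bound whose distance from $x$ exceeds $\theta$. It then reverses the arcs that have only an upper bound and contracts the arcs that have no bound.

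If $x$ has passed the test, we first replace $c$ by the reduced costs supplied by the test. The arcs to be contracted then have cost zero, and all uncapacitated arcs of the new network have nonnegative cost. We *normalize* the new network by contracting the strongly connected components of its uncapacitated arcs of cost zero. All of this takes $O(m)$ operations.

**Lemma 2.4.** *If $x$ is balanced, the step from $x$ gives a network of size at most $\Delta/2$. If $R$ has an optimal flow and $x$ passes the test, the step gives a reduction of $R$. Normalizing then gives a normal reduction and does not increase the size.*

**Proof.** In the new variables, every remaining arc carries at most $\theta$, and every remaining finite capacity is at most $2\theta$. Contraction does not increase $\|Ax-b\|_1$. The new size is therefore at most

$$2m\delta+2m\theta+2m\theta\le5m\theta=\Delta/2 .$$

If $x$ passes the test, the optimal flow of Lemma 2.3(b) satisfies all the deleted bounds strictly. We may also add flow around uncapacitated cycles of cost zero without losing optimality. The bounds on such cycles can thus be deleted, and their arcs contracted. ∎

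## 3. Properties of the Shifted Subproblems

Let $R$ have size $\Delta>0$. Let $U$ be its set of uncapacitated arcs, and let

$$L=L(R)=\{e:\eta\le u_e<\infty\}.$$

We shift the finite capacities and the demands, each by at most $\eta$, to

$$\bar u_e=\eta\lfloor u_e/\eta\rfloor,\qquad\bar b_v=\eta\lfloor b_v/\eta\rfloor+\frac{\eta}{2n}. \tag{3.1}$$

Capacitated arcs outside $L$ have $\bar u_e=0$. We add a *root* node whose demand makes the total demand zero. The root is joined to every node, in both directions, by uncapacitated *artificial* arcs of cost $1+\sum_e|c_e|$.

For $J\subseteq U$, the *shifted subproblem* $\mathrm{SP}(J)$ is the minimum-cost flow problem on $L$, $J$ and the artificial arcs, with the data (3.1) and with unrounded costs. It is always feasible. It has an optimal flow if $J=\emptyset$ or if $R$ is normal, and these are the only cases we use. Discarding the artificial arcs and setting the omitted arcs to zero turns a solution into a pseudoflow of $R$.

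All components of a basic flow of $\mathrm{SP}(J)$ are less than $3\Delta$. Giving the uncapacitated arcs the capacity $3\Delta$ therefore changes neither the optimal value nor the optimal potentials. We do this when solving the subproblem. In units of $\eta/(2n)$, its capacities and demands are then integers of magnitude $n^{O(1)}$.

### 3.1. The dual solution

Call a network with finite capacities *generic* if no nonempty proper node set $X$ has a total demand $b(X)$ that is a combination of capacities with coefficients $0,\pm1$.

Every shifted subproblem is generic. By taking complements we may assume that $X$ omits the root. Then $\bar b(X)\equiv|X|\eta/(2n)\not\equiv0$ modulo $\eta$, whereas all capacities are multiples of $\eta$. This is the classical perturbation against degeneracy. The next lemma is a form of Tardos's proximity bound [Tar85].

**Lemma 3.1.** *In a generic network with $\nu$ nodes, let $\pi^*$ be an optimal potential with reduced costs $z^*$. Suppose some flow is $\gamma$-complementary to $\pi$. Then any two components of $\pi^*-\pi$ differ by at most $\nu\gamma$, and hence $\|z-z^*\|_\infty\le\nu\gamma$. In particular, the optimal potential is unique up to a constant.*

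**Proof.** Let $x$ be the given flow and $x^*$ an optimal flow. Suppose the sorted components of $\pi^*-\pi$ have a gap greater than $\gamma$, and let $X$ be the set of nodes above the gap.

An arc entering $X$ has $z^*_e<z_e-\gamma$. Thus $x^*_e=u_e$ or $x_e=0$, and so $x^*_e\ge x_e$. Similarly, an arc leaving $X$ has $x^*_e=0$ or $x_e=u_e$, and so $x^*_e\le x_e$.

Both flows have net inflow $b(X)$. They must therefore agree on all these arcs, and each such arc is at a bound. This contradicts genericity. ∎

Write $\pi(J)$ for the optimal potential of $\mathrm{SP}(J)$ that vanishes at the root. Define the set of *violated* arcs

$$V(J)=\{e\in U: c_e-(A^T\pi(J))_e<0\}.$$

It is disjoint from $J$. The following is an instance of the sampling lemma of [Cla95, GW01].

**Lemma 3.2.** *Let $R$ be normal, and let $w$ be a vector of positive weights on $U$. Let $J$ consist of $s$ independent draws from $U$, with probabilities proportional to $w$. Then the expected value of $w(V(J))/w(U)$ is at most $n/(s+1)$.*

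**Proof.** Make $s+1$ draws $e_1,\dots,e_{s+1}$. Let $J^+$ be the set of all the arcs drawn, and let $J_i$ be the set obtained by omitting the $i$-th draw. A basic optimal flow of $\mathrm{SP}(J^+)$ uses at most $n$ arcs of $J^+$.

If this flow does not use $e_i$, or if $e_i$ was drawn more than once, the flow is feasible for $\mathrm{SP}(J_i)$. Uniqueness then gives $\pi(J_i)=\pi(J^+)$, so $e_i\notin V(J_i)$.

Thus $e_i\in V(J_i)$ for at most $n$ indices. By symmetry, this event has probability at most $n/(s+1)$ for $i=s+1$. That probability is the required expectation. ∎

### 3.2. The primal solution

Given an optimal flow $x^*$ of $R$, call an arc of $U$ *heavy* if $x^*_e>\eta$. The next result shows that only violations of heavy arcs can spoil the primal solution.

**Theorem 3.1.** *(Accuracy of the shifted subproblem.) Let $x^*$ be an optimal flow of $R$, and let $x$ be an optimal flow of $\mathrm{SP}(J)$. If $V(J)$ contains no heavy arc, then $x$, regarded as a pseudoflow of $R$, passes the test.*

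**Proof.** Let $\hat R$ be $R$ together with the artificial arcs and a root of demand zero. Shortest distances in the residual graph of $x^*$ give an optimal potential of $R$ whose components have magnitude at most $\sum_e|c_e|$. With potential zero at the root, all artificial arcs have positive reduced cost. Hence $\hat R$ and $R$ have the same optimal flows.

Put $\bar u_e=0$ on $V(J)$, and $\bar u_e=\infty$ on the other uncapacitated arcs of $\hat R$. With respect to the capacities $\bar u$, the vector $x$ is complementary to $\pi(J)$ on every arc of $\hat R$. The hypothesis and (3.1) give $x^*_e\le\bar u_e+\eta$ for every $e$.

Decompose $x^*-x$ in $\hat R$. The paths have total weight at most $n\eta$. Let $y$ be the sum of the cycles, and consider the arcs in turn. Whenever $x_e+y_e>\bar u_e$, reduce the weights of the cycles through $e$ until equality holds. Each arc requires a total reduction of at most $\eta$, and later reductions only move $x_e+y_e$ toward $x_e$. We obtain

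$$Ay=0,\qquad0\le x+y\le\bar u,\qquad\|x^*-y-x\|_\infty\le(n+m)\eta\le\delta .$$

By (1.1), $c^Ty\ge0$. The vector $x^*-y$ lies between $x$ and $x^*$, so it is a flow of $\hat R$, and it costs no more than $x^*$. It is therefore an optimal flow of $R$, and Lemma 2.3(a) applies. ∎

## 4. Solving the Subproblems

A shifted subproblem has small integer capacities and demands, but real costs. Tardos's method rounds the costs repeatedly, and may fix only one arc each time. We show that the number of roundings can be made nearly linear in the number of nodes.

Consider a feasible generic network with $\nu$ nodes and $k$ arcs. Give each arc an independent *priority*, uniform in $(0,1)$. Only the order of the priorities is used, so a random permutation suffices. For an arc set $E$, let $T(E)$ be its minimum spanning forest with respect to the priorities, with directions ignored.

**Algorithm C** (Solution with real costs)

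Let $E$ be the set of all arcs, and repeat the following round.

1. Choose $\pi$ so that its reduced costs $z$ vanish on $T(E)$.
2. Find the least $\gamma\ge0$ for which some flow is $\gamma$-complementary to $\pi$. If $\gamma=0$, return that flow and $\pi$.
3. Fix the arcs with $z_e>\nu\gamma$ at zero, and those with $z_e<-\nu\gamma$ at capacity. Put $\beta=\gamma/(12\nu)$. On the other arcs, round $z_e$ down to a multiple of $\beta/\nu$, and find an optimal potential $p$ for these rounded costs.
4. Put $z'=z-A^Tp$ and $E\leftarrow\{e:|z'_e|\le2\beta\}$.

**Theorem 4.1.** *(Cost of a subproblem.) Consider a feasible generic network with $\nu\le n+1$ nodes, $k\le n^{O(1)}$ arcs, real costs, and integer capacities and demands of magnitude $n^{O(1)}$. Algorithm C finds an optimal flow and potential in $\nu k\,n^{o(1)}$ expected operations.*

**Proof.** The value $\gamma$ in step 2 is zero or one of the numbers $|z_e|$. It is found by bisection, using $O(\log k)$ integer feasibility problems. In step 3, the rounded costs are integers of magnitude $O(\nu^3)$ in units of $\beta/\nu$. By (F1), a round costs $k\,n^{o(1)}$ expected operations. It remains to count the rounds.

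Let $z^*$ be the optimal reduced costs, which are unique and do not depend on the priorities. Put $Z(t)=\{e:|z^*_e|\le t\}$. By genericity, every cut contains an arc on which an optimal flow is strictly between its bounds. Hence $Z(0)$ connects all the nodes.

Lemma 3.1 shows that the arcs fixed in step 3 receive their optimal values. The remaining network is generic and has the same optimal potential. Its optimal flow for the rounded costs is $(\beta/\nu)$-complementary to $\pi+p$ for the true costs. Applying Lemma 3.1 to that network bounds the error in $\pi+p$, and gives $|z'_e-z^*_e|\le\beta$ on all arcs.

Let $\beta_t$ be the value of $\beta$ in round $t$, and let $E_{t+1}$ be the set produced by that round. We have shown that

$$Z(\beta_t)\subseteq E_{t+1}\subseteq Z(3\beta_t). \tag{4.1}$$

In particular, $T(E_{t+1})$ is a spanning tree.

Suppose round $t+1$ is not the last, and let $\tau\le3\beta_t$ be the largest value of $|z^*_e|$ on $T(E_{t+1})$. The reduced costs in that round vanish on the tree, so $\|z-z^*\|_\infty\le\nu\tau$. An optimal flow is then $\nu\tau$-complementary to $\pi$, and $\gamma\le\nu\tau$. Thus

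$$0<\beta_{t+1}\le\tau/12\le\beta_t/4 . \tag{4.2}$$

List the arcs in order of increasing $|z^*_e|$, breaking ties independently of the priorities. Call an arc a *record* if its ends are not connected by earlier arcs of smaller priority. When the arcs are inserted in this order, only records change the minimum spanning forest.

Suppose no record had $|z^*_e|$ in the interval $(\beta_{t+1},3\beta_t]$. Then $T(Z(3\beta_t))=T(Z(\beta_{t+1}))$, and (4.1) would force $T(E_{t+1})$ to be this same tree. That would give $\tau\le\beta_{t+1}$, contrary to (4.2). Each such interval therefore contains a record. By (4.2), intervals whose indices differ by two or more are disjoint. The number of rounds is thus at most two plus twice the number of records.

We count records by an argument like that of Karger, Klein and Tarjan [KKT95]. For $0<a\le\frac12$, call an arc *$a$-new* if its ends are not connected by earlier arcs of priority at most $a$. This event is independent of the arc's own priority.

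The $a$-new arcs with priority at most $a$ form a forest, so there are fewer than $\nu$ of them. The $a$-new arcs with priority in $(a,2a]$ have the same expected number, and they include every record with priority in that range. Sum over $a=2^{-1},\dots,2^{-\lceil\log_2k\rceil}$. The expected number of arcs of still smaller priority is at most one. The expected number of records is therefore $O(\nu\log k)$. ∎

In $\mathrm{SP}(J)$, a node that meets no arc of $L\cup J$ can be removed, since its demand must be met through an artificial arc. It follows that $\mathrm{SP}(J)$ can be solved in

$$n^{1+o(1)}\,(|L|+|J|+1) \tag{4.3}$$

expected operations.

## 5. Definition of the Weights

By Theorem 3.1, a solution of $\mathrm{SP}(U)$ always passes the test. The bound (4.3) for this subproblem is $n^{1+o(1)}m$, which is too large to incur $n$ times. When there are few heavy arcs, we use Clarkson's reweighting rule [Cla95] instead.

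In the usual analysis of that rule, the number of updates is governed by the dimension, which here is $n$. Theorem 3.1 allows it to be governed by the number of heavy arcs. The reason is that we stop when the *primal* solution passes the test, even though $\pi(J)$ may still violate many constraints.

Put $\bar r=\sqrt{m/n}$, and let $R$ be a normal reduction of the input with positive size.

**Algorithm W** (Update for the weights)

**for** $r=1,2,4,\dots$ with $r\le\bar r$ **do**
  $w_e\leftarrow1$ for all $e\in U$;
  **repeat**
    draw $4rn$ arcs of $U$ independently according to $w$, giving $J$ (empty if $U$ is);
    solve $\mathrm{SP}(J)$, giving $x$ and $V(J)$;
    **if** $x$ passes the test **then return** $x$;
    **if** $w(V(J))\le w(U)/(2r)$ **then** double $w_e$ for all $e\in V(J)$;
  **until** the weights have been updated $\lceil6r\ln m\rceil$ times;
**end for**
solve $\mathrm{SP}(U)$, test its solution, and return it.

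**Theorem 5.1.** *(Cost of a weighted step.) Let $H$ be the set of heavy arcs of an optimal flow of $R$, and let $h=\max\{1,|H|\}$. Algorithm W returns a pseudoflow that passes the test. In expectation it performs $O(h\log n)$ tests, and its other work is at most*

$$\bar r\,n^{1+o(1)}\,(hn+|L|).$$

**Proof.** By Lemma 3.2 and Markov's inequality, each trial returns or updates the weights with probability at least $\frac12$. The expected number of trials for a given $r$ is therefore $O(r\log n)$.

If $H$ is empty, the first trial returns, by Theorem 3.1. Suppose $1\le|H|\le r$. Every update follows a failed test, so it doubles the weight of some arc of $H$. After $q$ updates,

$$2^{q/r}\le w(U)\le m\Big(1+\frac1{2r}\Big)^q\le m\,e^{q/(2r)} .$$

Hence $q\le r\ln m/(\ln2-\frac12)<6r\ln m$. The algorithm therefore returns no later than the first value $r\ge h$.

All values of $r$ that are tried satisfy $r\le\rho=\min\{2h,\bar r\}$, so the expected total number of trials is $O(\rho\log n)$. Apart from its test, a trial costs $n^{1+o(1)}(rn+|L|)$ by (4.3). This also covers the $O(m)$ work of finding $V(J)$. The trials thus cost

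$$n^{1+o(1)}(\rho^2n+\rho|L|)\le\bar r\,n^{1+o(1)}(hn+|L|).$$

The last line of the algorithm is reached only if $h>\bar r/2$. Its cost is $n^{1+o(1)}m=\bar r^2n^{2+o(1)}$, which is then within the same bound. ∎

## 6. The Complete Method

### 6.1. Steps without the uncapacitated arcs

Repeated use of Algorithm W and Lemma 2.4 would solve MCF, but the number of steps could be of order $m\log n$. We therefore take most steps tentatively, using $\mathrm{SP}(\emptyset)$ and omitting the search for negative cycles.

The *look-ahead* from a normal reduction $R_0$ of the input does the following for $i=0,1,\dots$.

1. Stop if $\Delta(R_i)=0$ or if $|L(R_0)|+\dots+|L(R_i)|>n$.
2. Solve $\mathrm{SP}(\emptyset)$ for $R_i$, giving a pseudoflow $x^i$.
3. Stop if $x^i$ is not balanced, or if the step from $x^i$ would contract an arc.
4. Let $R_{i+1}$ be the result of the step from $x^i$, without normalization.

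The networks $R_i$ need not be reductions of $R_0$. Their sizes nevertheless halve, by Lemma 2.4. The next lemma shows that one test validates all the earlier steps.

**Lemma 6.1.** *If $x^i$ passes the test in $R_i$, then the step from $x^i$ gives a reduction of $R_0$.*

**Proof.** Let $\delta_l$ and $\theta_l$ be the tolerances (2.1) for $R_l$. No arc has been contracted, so we may undo the reversals and regard $x^i$ as a vector on the arcs of $R_0$.

Consider an arc that lost a bound in step $l<i$. It is uncapacitated in $R_i$, so $x^i$ holds it at its remaining bound. Its distance from the deleted bound is its full capacity, and

$$u_e>\theta_l\ge\theta_i>\delta_i .$$

Thus $x^i$ is a pseudoflow of $R_0$, and the graph $G(x^i,\delta_i)$ is the same for $R_0$ as for $R_i$. So is the residual $Ax^i-b$.

Lemma 2.3(b), applied to $R_0$ with tolerance $\delta_i$, gives an optimal flow of $R_0$ within $\theta_i$ of $x^i$. This flow strictly satisfies every bound deleted in steps $0,\dots,i$. ∎

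**Lemma 6.2.** *A look-ahead computes at most $n+1$ pseudoflows and takes $n^{2+o(1)}$ expected operations.*

**Proof.** If $L(R_i)$ is empty, then $x^i=0$ and

$$\|Ax^i-b\|_1\ge\Delta-m\eta>2m\delta ,$$

so the look-ahead stops. Every other subproblem adds at least one to the sum in step 1. This proves the first claim.

Sort the finite capacities once, at the start. Each $L(R_i)$ is then an initial segment of the remaining list, and only its arcs can change in step $i$. The work outside the subproblem is $O(n+|L(R_i)|)$ per step. The subproblems have $\sum_i|L(R_i)|\le n$, and (4.3) gives the result. ∎

### 6.2. Complexity of the method

**Algorithm F** (Minimum-cost flow)

Let $R_0$ be the input network. While $\Delta(R_0)>0$, perform the following *major iteration*.

1. Run the look-ahead from $R_0$, giving $x^0,\dots,x^{t-1}$ for some $t\ge0$.
2. Find $j\in\{0,\dots,t\}$ such that $x^{j-1}$ passes its test or $j=0$, and $x^j$ fails its test or $j=t$.
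3. If $j=0$, put $R=R_0$. Otherwise let $R$ be the normalized result of the step from $x^{j-1}$.
4. If $\Delta(R)=0$, put $R_0\leftarrow R$. Otherwise apply Algorithm W to $R$, take the step from its output, normalize, and call the result $R_0$.

On termination, convert the zero potential of $R_0$ into a potential $\pi^*$ of the input network. Use (F3) to find a flow complementary to $\pi^*$.

Step 2 needs $O(\log n)$ tests. If $t=0$ or $x^{t-1}$ passes, take $j=t$. Otherwise bisect, keeping a passing index (initially $-1$) below a failing one, until the two are adjacent. The outcomes of the tests need not be monotone.

**Proof of Theorem 1.1.** By Lemmas 2.4 and 6.1, the networks $R$ and $R_0$ are always normal reductions of the input. Lemma 2.1 then shows that $\pi^*$ is optimal, and so the final flow exists and is optimal.

Let $R^q$ be the network $R$ of major iteration $q$, and let $n_q$ be its number of nodes. Let $H_q$ be the set of heavy arcs of a basic optimal flow of $R^q$, taken to be empty if $\Delta(R^q)=0$. Put $\lambda=\lceil\log_2(60m^3)\rceil$.

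*The heavy arcs.* The size at least halves from $R^q$ to $R^{q+1}$. Hence $R^{q+\lambda}$ is a normal reduction of $R^q$ whose size is at most the tolerance $\eta$ of $R^q$. If the algorithm stops earlier, we use its final network in place of $R^{q+\lambda}$. Lemma 2.2 gives $|H_q|\le n_q-n_{q+\lambda}$, and therefore

$$\sum_q|H_q|\le\lambda n. \tag{6.1}$$

*The capacitated arcs.* Call the networks $R_0,\dots,R_{j-1},R$ of each major iteration *accepted*. The size at least halves from one accepted network to the next. An arc belongs to $L$ only while $u_e\le\Delta\le60m^3u_e$, and a finite capacity never changes before it is deleted. Thus

$$\sum_{\text{accepted }R'}|L(R')|\le(\lambda+1)m. \tag{6.2}$$

*The number of major iterations.* Every major iteration except possibly the last is of one of three kinds.

(a) The network $R$ has fewer nodes than $R_0$. This happens fewer than $n$ times.

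In the other two cases nothing has been contracted, so $R$ differs from $R_j$ only by a change of potential. The two networks have the same size, the same set $L$ and the same optimal flows.

(b) We have $j<t$. Then $x^j$ fails its test, and Theorem 3.1 shows that $H_q$ is nonempty. By (6.1), this happens at most $\lambda n$ times.

(c) We have $j=t$. If $t>0$, then $x^{t-1}$ passed its test and caused no contraction. In any case the look-ahead stopped in its step 1, and the accepted networks of this iteration have $\sum|L|>n$. By (6.2), this happens at most $(\lambda+1)m/n$ times.

Since $m\le n^2$, there are $O(n\log n)$ major iterations. With (6.1), this gives $\sum_q\max\{1,|H_q|\}=O(n\log n)$.

*The total work.* The look-aheads cost $n^{3+o(1)}$ by Lemma 6.2. By Theorem 5.1 and (6.2), the calls to Algorithm W cost

$$\bar r\,n^{1+o(1)}\,(n^2+m)=n^{5/2+o(1)}m^{1/2}$$

apart from their tests. Since $m\ge n$, this bound also covers the look-aheads and the two uses of (F3). The expected number of tests is $O(n\log^2n)$, and they cost $O(nS\log^3n)$.

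*Errors in the test.* The probability that any test wrongly reports failure is $O(n^{-2}\log^2n)$. Stop the algorithm when its work reaches four times the expected bound just obtained, and restart it. Restart also if the last line of Algorithm W fails its test. By Markov's inequality, each run finishes with probability bounded away from zero. Every reported pass is certified by a potential, so the output of a finished run is always correct. ∎

For rational input, the numbers formed outside the subroutines (F1) and (F2) have polynomial length. The demands of every reduction are signed sums of input data. The costs are changed $O(n\log n)$ times, each time by shortest-path distances. Each round of Algorithm C recomputes its potential from a spanning tree, so its rounding errors and denominators do not accumulate.

The count of major iterations does not depend on how step 4 finds a pseudoflow that passes the test. This gives a reduction that will benefit from any faster method for the subproblem.

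**Corollary 6.1.** *Let $n\le m\le n^2$. Suppose an optimal flow can be found in $T$ expected operations for networks with $n+1$ nodes, $O(m)$ arcs, real costs, and integer capacities and demands of magnitude $n^{O(1)}$. Then MCF with arbitrary real data can be solved in*

$$O(nT\log n+nS\log^3n)+n^{3+o(1)}$$

*expected operations.*

**Proof.** In step 4 of Algorithm F, replace Algorithm W by one solution of $\mathrm{SP}(U)$ and its test. ∎

We do not know whether the exponent $3.5$ can be lowered to $3$, or whether randomization can be avoided.

## References

[BCK+23] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proc. FOCS*, 2023.

[BNW22] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. In *Proc. FOCS*, 2022.

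[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 488–499, 1995.

[DNV20] D. Dadush, B. Natura, and L. A. Végh. Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. In *Proc. FOCS*, 2020. arXiv:2009.04942.

[DOSV25] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh. From incremental transitive cover to strongly polynomial maximum flow. Preprint, 2025.

[Fin24] J. T. Fineman. Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. In *Proc. STOC*, 2024.

[Fuj86] S. Fujishige. A capacity-rounding algorithm for the minimum-cost circulation problem: a dual framework of the Tardos algorithm. *Math. Program.*, 35, 298–308, 1986.

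[GaT88] Z. Galil and É. Tardos. An $O(n^2(m+n\log n)\log n)$ min-cost flow algorithm. *J. ACM*, 35, 374–386, 1988.

[GMSW87] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright. Shifted barrier methods for linear programming. Report SOL 87-9, Department of Operations Research, Stanford University, 1987.

[GoT88] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *J. ACM*, 35, 921–940, 1988.

[GW01] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25, 569–590, 2001.

[HJQ25] Y. Huang, P. Jin, and K. Quanrud. Faster single-source shortest paths with negative real weights via proper hop distance. In *Proc. SODA*, 2025.

[KKT95] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42, 321–328, 1995.

[LLRZ25] G. Z. Li, J. Li, S. Rao, and J. Zhang. Shortcutting for negative-weight shortest paths. arXiv preprint, 2025.

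[Orl93] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.*, 41, 338–350, 1993. Preliminary version in *Proc. STOC*, 1988.

[Tar85] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5, 247–255, 1985.
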